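# Entropy-like proximal subproblems without spurious solutions: a characterization by two power means

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the objective functions for which an entropy-like proximal term leaves no spurious solutions in the proximal subproblem, however small the proximal parameters are. Every kernel has two explicit indices $p\le1\le q$. Let $f$ be lower semicontinuous, bounded below and determined by its values on the open orthant, and let each coordinate have its own proximal parameter. Under a nondegeneracy condition satisfied by all analytic kernels, three properties are equivalent: every subproblem has a unique minimizer; every stationary point of every subproblem is a global minimizer; and any two positive points $x,z$ of the domain admit a point $w$, lying coordinatewise between their power means of orders $p$ and $q$, with $f(w)\le\frac12(f(x)+f(z))$. For $C^2$ functions this is a single Hessian inequality. The Kullback–Leibler kernel works only for convex functions. The logarithmic-quadratic kernel with equal coefficients works for a much larger class, the largest attainable with the kernels of Pan and Chen. The case of one scalar parameter is settled for $C^2$ functions and power kernels with $p\le0$, $q\ge2$. Finally, if $f$ has the above properties and its initial level set is compact in the open orthant, the proximal algorithm with local inner solves has a path of finite length and, for bounded parameters, reaches the global minimum at the rate $O(1/k)$.

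**Keywords** Proximal-like method · Entropy-like distance · Convexification · Chebyshev set · Quasi-convex programming

## 1 Introduction

Entropy-like proximal algorithms minimize a function $f$ over the non-negative orthant by the scheme

$$x^0>0,\qquad x^{k+1}\in\operatorname*{argmin}_{x\ge0}\{f(x)+\lambda_kd_\phi(x,x^k)\},\qquad d_\phi(x,y)=\sum_{i=1}^ny_i^2\phi(x_i/y_i).\tag{1}$$

They were developed for convex $f$; see [1, 16]. Pan and Chen [10] applied them to quasi-convex $f$ (see also [9]), using the kernels

$$\phi(t)=\mu\varphi(t)+\frac\nu2(t-1)^2,\qquad \varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)(t-1),\tag{2}$$

where $\mu>0$, $\nu\ge0$ and $\varphi$ is itself a kernel.

Without convexity, the subproblem in (1) is a global optimization problem in its own right. The analysis in [10] assumes that it is solved globally, while the experiments use a local quasi-Newton method. For weakly convex $f$, a large multiple of a strongly convex proximal term closes this gap [8]. But the global optimality result of [10] needs $\lambda_k\to0$. Pan and Chen observed numerically that their proximal term seems to convexify the subproblem even for very small parameters, and they ended by asking which kernels are preferable.

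The Euclidean proximal term on $\mathbb R^n$ has no such effect: if the proximal point is unique for all centres and parameters, then $f$ is convex [18]. This is the function form of Bunt's theorem on Chebyshev sets. The purpose of this paper is to show that entropy-like terms do have the effect, and to determine its exact extent. We consider the subproblems

$$F_{\lambda,y}(x)=f(x)+\sum_{i=1}^n\lambda_iy_i^2\phi(x_i/y_i),\qquad\lambda,y\in\mathbb R^n_{++}.\tag{3}$$

Coordinatewise parameters are used, for example, in [14]. Requiring a property for all of them is the same as requiring it for all scalar parameters and all choices of units for the variables. Since powers of $y_i$ can be absorbed in $\lambda_i$, the family (3) also covers weighted $\phi$-divergences. Define

$$e(t)=1+\frac{t\phi''(t)}{\phi'(t)}\quad(t\ne1),\qquad p=\sup_{0<t<1}e(t),\qquad q=\inf_{t>1}e(t).\tag{4}$$

Our main result is Theorem 4.4. Under assumption (A1) below, and for regular kernels, it says that all the subproblems (3) are uniquely solvable, or equivalently free of spurious stationary points, if and only if $f$ satisfies Jensen's inequality at *some* point between the power means of orders $p$ and $q$. Thus two numbers describe everything a kernel can do in this respect.

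The closest earlier work concerns Bregman distances. Bauschke, Wang, Ye and Yuan [3] proved that left Chebyshev sets of supercoercive Legendre functions are convex, and gave a nonconvex right Chebyshev set; see also the survey [2]. There a change of centre is a linear tilt in suitable variables, so convex duality applies. This structure is absent for a general kernel in (3). We use instead a fixed point argument, as has been done for Chebyshev sets in normed spaces [17], followed by a local-to-global argument in the spirit of the Tietze–Nakajima theorem.

Convexity with respect to one fixed mean is classical [4], and Jensen's inequality at an unspecified point occurs in Fan's convexlike functions [6]. That the Poisson likelihood is concave in a whole range of parametrizations is known in statistics [11, 19], and the same observation underlies the easy direction of our theorem. Global rates under one fixed hidden convex parametrization are proved in [7]. To our knowledge, the class of functions identified here and the necessity of the condition are new.

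Section 2 introduces the class, and Sect. 3 studies the indices. Section 4 proves the characterization. Section 5 treats the algorithm with local inner solves, and Sect. 6 returns to quasi-convex problems, including the test problems of [10].

We write $\Omega=\mathbb R^n_{++}$ and $t^\pm=\max\{\pm t,0\}$. Inequalities and means of vectors are taken coordinatewise. A *box* is a product of compact intervals contained in $\Omega$, and $\iota_B$ is the indicator function of $B$. We abbreviate $G[x,z]=\frac12(G(x)+G(z))$.

## 2 Basic concepts

Throughout, we make the following assumption.

**(A1)** The function $f:\mathbb R^n_+\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below, and $f(x)=\liminf_{\Omega\ni x'\to x}f(x')$ at each boundary point $x$ of the orthant.

The last requirement holds for continuous functions, and for closed convex functions whose domain meets $\Omega$. Put $D_f=\Omega\cap\operatorname{dom}f$. We denote the Fréchet subdifferential by $\hat\partial$ [13]. A *stationary point* of $F$ is a point $x\in\Omega$ with $0\in\hat\partial F(x)$.

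Let $\ell_r(t)=(t^r-1)/r$ for $r\ne0$, and $\ell_0(t)=\ln t$. The power means are

$$M_r(a,b;\theta)=\ell_r^{-1}\big((1-\theta)\ell_r(a)+\theta\ell_r(b)\big),\qquad M_r(a,b)=M_r(a,b;\tfrac12).$$

They are homogeneous and nondecreasing in $a$, $b$ and $r$. For $r>0$ they extend continuously to $a,b\ge0$. Taylor's formula gives, uniformly for arguments in a compact subset of $(0,\infty)$,

$$M_r(a,b;\theta)=a+\theta a\,\ell_r(b/a)+O(\theta^2),\qquad M_r(m-v,m+v)=m+\frac{(r-1)v^2}{2m}+O(|v|^3).\tag{5}$$

Moreover, $\ell_r'$ lies between positive constants on such a set. Hence, for each box $B$ and each $r\le s$, there is $\gamma<1$ such that

$$x,z\in B,\quad M_r(x,z)\le w\le M_s(x,z)\quad\Longrightarrow\quad w\in B,\quad\max\{\|w-x\|,\|w-z\|\}\le\gamma\|x-z\|.\tag{6}$$

**Definition 2.1** Let $r\le s$. An *$[r,s]$-midpoint* of $x,z\in D_f$ is a point $w$ such that

$$M_r(x,z)\le w\le M_s(x,z)\quad\text{and}\quad f(w)\le f[x,z].$$

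The function $f$ is *$[r,s]$-convex* if every pair of points of $D_f$ has an $[r,s]$-midpoint.

Under (A1), $[1,1]$-convexity is convexity. A function that is convex in the variables $\ell_{r_i}(x_i)$, for some $r_i\in[r,s]$, is $[r,s]$-convex. For instance, the $[0,1]$-convex functions include both convex programs and geometric programs.

The class contains more than such examples. Let $f(x)=\ln^2(x_1+x_2)$ and $u(x)=x_1+x_2$. Then

$$u(M_0(x,z))\le\sqrt{u(x)u(z)}\le u(M_1(x,z)).$$

Some $w$ between the two means therefore has $u(w)=\sqrt{u(x)u(z)}$, and $w$ is a $[0,1]$-midpoint. This quasi-convex function is not convex in any power variables: its set of minimizers is straight only for $r_1=r_2=1$, and $f$ is not convex.

**Lemma 2.2** *Let $f$ be $[r,s]$-convex and $x,z\in D_f$.*

(a) *For every $\theta\in\{1,\frac12,\frac14,\dots\}$ there is $w^\theta$ with $M_r(x,z;\theta)\le w^\theta\le M_s(x,z;\theta)$ and $f(w^\theta)\le(1-\theta)f(x)+\theta f(z)$.*

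(b) *For every $g\in\hat\partial f(x)$,*

$$f(z)\ge f(x)+\sum_{i=1}^nx_i\big(g_i^+\ell_r(z_i/x_i)-g_i^-\ell_s(z_i/x_i)\big).$$

*Proof* (a) Take $w^1=z$, and let $w^{\theta/2}$ be an $[r,s]$-midpoint of $x$ and $w^\theta$. The bounds follow from monotonicity and the identity $M_r(x,M_r(x,z;\theta))=M_r(x,z;\theta/2)$.

(b) By (5), $w^\theta-x=O(\theta)$. Hence $\theta(f(z)-f(x))\ge\langle g,w^\theta-x\rangle+o(\theta)$. Use the lower bound on $w_i^\theta$ when $g_i>0$ and the upper bound when $g_i<0$. Apply (5), divide by $\theta$, and let $\theta\to0$. □

A sequence $\{\xi^k\}$ is *self-contracted* if $\|\xi^m-\xi^{k+1}\|\le\|\xi^m-\xi^k\|$ whenever $k<m$. The next result is needed only in Sect. 5.

**Proposition 2.3** [5] *There is a constant $c\ge1$, depending only on the dimension, such that every finite self-contracted sequence satisfies $\sum_k\|\xi^{k+1}-\xi^k\|\le c\operatorname{diam}\{\xi^k\}$.*

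## 3 The kernel and its indices

A *kernel* is a closed, strictly convex function $\phi$ with $(0,\infty)\subseteq\operatorname{dom}\phi\subseteq[0,\infty)$ that is $C^2$ on $(0,\infty)$ and satisfies $\phi(1)=\phi'(1)=0<\phi''(1)$. Its *indices* $p,q$ are defined by (4). They are finite, and $p\le1\le q$.

The derivative of $\phi$ with respect to the variable $\ell_r(t)$ is $t^{1-r}\phi'(t)$, and

$$\big(t^{1-r}\phi'(t)\big)'=t^{-r}\phi'(t)\,(e(t)-r).\tag{7}$$

We call $\phi$ *regular* if it is a strictly convex function of $\ell_p(t)$ and also of $\ell_q(t)$.

**Lemma 3.1** *Let $\phi$ be a kernel.*

(a) *The kernel is a convex function of $\ell_r(t)$ if and only if $p\le r\le q$. If $\phi(0)<\infty$, then $p>0$. If $\phi$ is real analytic on $(0,\infty)$, then it is regular.*

(b) *If $a,b,y>0$ and $M_p(a,b)\le c\le M_q(a,b)$, then $\phi(c/y)\le\phi[a/y,b/y]$. The inequality is strict if $\phi$ is regular and $a\ne b$. When $\phi(0)<\infty$, one may also take $a$ or $b$ equal to zero.*

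(c) *Let $I_-\subset(0,1)$ and $I_+\subset(1,\infty)$ be compact intervals, and put $r=\min_{I_-}e$, $s=\max_{I_+}e$. Then $\phi(M_r(a,b))\ge\phi[a,b]$ for $a,b\in I_-$, and $\phi(M_s(a,b))\ge\phi[a,b]$ for $a,b\in I_+$.*

*Proof* (a) The first claim follows from (7), since $\phi'$ has the sign of $t-1$. If $p\le0$, then $\phi(\exp u)$ is convex in $u$ and strictly decreasing for $u<0$, so $\phi(0)=\infty$. An analytic convex function that is not strictly convex is affine, and so cannot have a strict interior minimum. This proves the last claim.

(b) By convexity, $\phi(c/y)$ is at most the larger of the values at $c=M_p(a,b)$ and $c=M_q(a,b)$. At these two points apply (a), or regularity. If $\phi(0)<\infty$, convexity and strict convexity extend by continuity to the endpoint $\ell_p(0)=-1/p$, and likewise for $q$.

(c) By (7), $\phi$ is concave in $\ell_r$ on $I_-$ and concave in $\ell_s$ on $I_+$. □

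For $r\le1\le s$ with $r<s$, we use the *power kernel* $\psi_{r,s}=\ell_s-\ell_r$. Kernels of this form are familiar from interior point methods [12].

**Lemma 3.2** *Every kernel of the form (2) has $0\le p$ and $q\le2$. With $\kappa=2\sqrt{\mu\nu}/(\mu+\nu)$, the following indices hold.*

| Kernel | $p$ | $q$ |
|---|---|---|
| $\psi_{r,s}$ | $r$ | $s$ |
| $t\ln t-t+1$ | $1$ | $1$ |
| $(\sqrt t-1)^2=\psi_{1/2,1}$ | $1/2$ | $1$ |
| $-\ln t+t-1=\psi_{0,1}$ | $0$ | $1$ |
| $\mu(-\ln t+t-1)+\frac\nu2(t-1)^2$, $\ 0<\nu\le\mu$ | $0$ | $1+\kappa$ |
| $\mu(-\ln t+t-1)+\frac\nu2(t-1)^2$, $\ \nu\ge\mu$ | $1-\kappa$ | $2$ |

*For $\mu=\nu=1$, the last kernel is $\psi_{0,2}$.*

*Proof* By (7), $t^{1-p}\phi'$ and $t^{1-q}\phi'$ are nondecreasing. So, for some $c>0$, we have $|\phi'(t)|\ge ct^{p-1}$ for $t\le\frac12$ and $\phi'(t)\ge ct^{q-1}$ for $t\ge2$. On the other hand, (2) gives $|\phi'(t)|\le C/t$ on $(0,1)$ and $\phi'(t)\le Ct$ on $(1,\infty)$. This proves the first claim.

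For $\psi_{r,s}$ we have

$$e(t)=s+\frac{s-r}{t^{s-r}-1},\tag{8}$$

and for $t\ln t-t+1$ we have $e(t)=1+1/\ln t$. This gives the first four rows.

In the last two rows, $e-1=\alpha/\beta$ with $\alpha=\mu+\nu t^2$ and $\beta=(t-1)(\mu+\nu t)$. The ratio $\alpha/|\beta|$ tends to $1$ at $0$ and at $\infty$. It exceeds $1$ on $(0,1)$ if $\nu\le\mu$, and on $(1,\infty)$ if $\nu\ge\mu$. For $\mu\ne\nu$, both quadratics $\alpha\pm\kappa\beta$ have discriminant $\kappa^2(\mu+\nu)^2-4\mu\nu=0$, so $\alpha\ge\kappa|\beta|$. Equality holds at a point of $(0,1)$ if $\nu>\mu$, and at a point of $(1,\infty)$ if $\nu<\mu$. □

## 4 Characterization of convexification

Each $F_{\lambda,y}$ is proper, lower semicontinuous and coercive, so it has a minimizer in $\mathbb R^n_+$. We study two properties of the pair $(f,\phi)$.

**(U)** For all $\lambda,y\in\Omega$, the function $F_{\lambda,y}$ has exactly one minimizer.

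**(S)** For all $\lambda,y\in\Omega$, every stationary point of $F_{\lambda,y}$ is a global minimizer.

When minimizers are unique, they depend continuously on $(\lambda,y)$. Indeed, they are locally bounded, and $F_{\lambda,y}(x)$ is jointly lower semicontinuous and continuous in $(\lambda,y)$ for each fixed $x$ where it is finite. So every cluster point of minimizers minimizes the limiting subproblem.

The first lemma produces midpoints from either property.

**Lemma 4.1** *Suppose that (U) or (S) holds, and let $x,z\in D_f$. Let $I_-\subset(0,1)$ and $I_+\subset(1,\infty)$ be compact intervals, each having a ratio of endpoints at least $\max_i\max\{x_i/z_i,z_i/x_i\}$. Then $x,z$ have an $[r,s]$-midpoint, where $r=\min_{I_-}e$ and $s=\max_{I_+}e$.*

*Proof* Put $a=M_r(x,z)$ and $b=M_s(x,z)$, so that $a\le b$. Choose $\underline y_i$ and $\bar y_i$ such that $x_i/\underline y_i,z_i/\underline y_i\in I_+$ and $x_i/\bar y_i,z_i/\bar y_i\in I_-$. Let $U_i=\phi(\cdot/\underline y_i)$ and $V_i=\phi(\cdot/\bar y_i)$. Then $U_i'(b_i)>0>V_i'(a_i)$, and Lemma 3.1(c) gives

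$$U_i[x_i,z_i]\le U_i(b_i),\qquad V_i[x_i,z_i]\le V_i(a_i).\tag{9}$$

Write $\delta_i(t)=\min\{1,\operatorname{dist}(t,[a_i,b_i])\}$. The proximal terms in (3) are exactly the sums $P(x)=\sum_iP_i(x_i)$ with $P_i=c_i\phi(\cdot/y_i)$ and $c_i,y_i>0$.

We claim that for each $K>1$ there are such a $P$ and a minimizer $w$ of $f+P$ for which every $i$ falls under one of three cases:

1. $w_i>b_i$, $\ P_i=c_iU_i$ and $c_i\ge K\delta_i(w_i)$;
2. $w_i<a_i$, $\ P_i=c_iV_i$ and $c_i\ge K\delta_i(w_i)$;
3. $\delta_i(w_i)\le1/K$, $\ c_i\le2/K$ and $y_i\in[\underline y_i,\bar y_i]$.

Assume (U). For $\sigma\in[-K,K]^n$, let $c_i=|\sigma_i|+1/K$. Let $y_i=\underline y_i$ for $\sigma_i\ge1/K$ and $y_i=\bar y_i$ for $\sigma_i\le-1/K$, with affine interpolation in between. The minimizer $w(\sigma)$ is continuous. Define $T_i(\sigma)=\pm K\delta_i(w_i(\sigma))$, with the plus sign when $w_i(\sigma)>b_i$ and the minus sign otherwise. Then $T$ maps $[-K,K]^n$ continuously into itself, and Brouwer's theorem gives a fixed point. There the three cases hold according as $\sigma_i>1/K$, $\sigma_i<-1/K$ or $|\sigma_i|\le1/K$.

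Assume (S) instead. Let $\pi_i$ be the $C^1$ function on $(0,\infty)$ that vanishes on $[a_i,b_i]$ and satisfies

$$\pi_i'(t)=K(t-b_i)U_i'(t)\quad(t>b_i),\qquad\pi_i'(t)=K(a_i-t)(1+1/t)V_i'(t)\quad(t<a_i).$$

It is non-negative and tends to $\infty$ at $0$ and at $\infty$. Hence $f+\sum_i\pi_i$ has a minimizer $w\in\Omega$. According as $w_i>b_i$, $w_i<a_i$ or $w_i\in[a_i,b_i]$, let $P_i$ be

$$K(w_i-b_i)U_i,\qquad K(a_i-w_i)(1+1/w_i)V_i\qquad\text{or}\qquad K^{-1}\phi(\cdot/w_i).$$

Then $P_i'(w_i)=\pi_i'(w_i)$. So $w$ is stationary for $f+P$, and it is a minimizer by (S). This proves the claim.

Now put $R_i=P_i(w_i)-P_i[x_i,z_i]$. In case 1, (9) and convexity give

$$R_i\ge c_iU_i'(b_i)(w_i-b_i)\ge KU_i'(b_i)\,\delta_i(w_i)^2.$$

In case 2 we get $R_i\ge K|V_i'(a_i)|\,\delta_i(w_i)^2$ in the same way. In case 3, $P_i(w_i)\ge0$, while $P_i[x_i,z_i]$ and $K\delta_i(w_i)^2$ are $O(1/K)$. Minimality of $w$ gives $f(w)+\sum_iR_i\le f[x,z]$. Therefore

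$$f(w)+c'K\sum_i\delta_i(w_i)^2\le f[x,z]+C/K,$$

with $c',C>0$ independent of $K$. Since $f$ is bounded below, the distance from $w$ to the box $[a,b]$ tends to zero as $K\to\infty$. By lower semicontinuity, any cluster point is the required midpoint. □

The extreme values in (4) may be approached only on short intervals. Lemma 4.1 then gives the right exponents only for nearby points. The next two lemmas remove this restriction.

**Lemma 4.2** *Let $G$ be proper and lower semicontinuous on a box $B$, and let $\gamma<1$ and $\delta>0$. Suppose that any two distinct points $x,z\in\operatorname{dom}G$ admit $w\in\operatorname{dom}G$ with*

$$\max\{\|w-x\|,\|w-z\|\}\le\gamma\|x-z\|.$$

*Suppose also that, when $\|x-z\|\le\delta$, this $w$ can be chosen with $G(w)<\max\{G(x),G(z)\}$. Then $G$ has exactly one minimizer.*

*Proof* Suppose that $x\ne z$ are minimizers. A *chain* is a finite sequence in $B$ from $x$ to $z$ whose steps have length at most $\delta/2$. Its *height* is the largest value of $G$ along it. Repeated insertion of the points $w$ produces a chain of finite height.

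Cover $B$ by $N$ sets of diameter at most $\delta/2$. If three points of a chain lie in one of these sets, we may delete everything between the first and the third. So every chain can be reduced to at most $2N$ points without increasing its height. By compactness and lower semicontinuity, the least height $h$ is attained.

If $h=\min G$, a chain of height $h$ contains two distinct minimizers at distance at most $\delta$. Their point $w$ has $G(w)<\min G$, which is impossible.

If $h>\min G$, choose a chain of height $h$ with the fewest points on the level $G=h$. These points are not endpoints. Delete one of them. The resulting gap has length at most $\delta$, and its ends have values at most $h$. Insert points $w$ repeatedly until all steps are again at most $\delta/2$. Every inserted point has value less than $h$. The new chain has either smaller height or fewer points on the level $h$, a contradiction. □

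**Lemma 4.3** *Let $p\le1\le q$, and let $B$ be a box meeting $D_f$. Suppose that $(f+\iota_B,\psi_{p-\varepsilon,q+\varepsilon})$ satisfies (U) for every $\varepsilon>0$. Then any two points of $B\cap D_f$ have a $[p,q]$-midpoint.*

*Proof* By (8), the function $e$ of the kernel $\psi_{p-\varepsilon,q+\varepsilon}$ tends to $p-\varepsilon$ at $0$ and to $q+\varepsilon$ at $\infty$. Apply Lemma 4.1 to $f+\iota_B$ and this kernel, with $I_-$ close to $0$ and $I_+$ far out. Here the ratios of endpoints can be as large as needed. We obtain a $[p-2\varepsilon,q+2\varepsilon]$-midpoint. Let $\varepsilon\to0$ and use lower semicontinuity. □

We can now prove the main result. For differentiable $f$, write $\zeta_i(x)=\partial_if(x)/x_i$.

**Theorem 4.4** *Let $\phi$ be a regular kernel with indices $p,q$, and let $f$ satisfy (A1). Then*

$$\text{(U)}\iff\text{(S)}\iff f\text{ is }[p,q]\text{-convex}.$$

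*If $f$ is $C^2$ on $\Omega$, these properties are also equivalent to*

$$H(x):=\nabla^2f(x)+\operatorname{diag}\big((1-p)\zeta_i(x)^++(q-1)\zeta_i(x)^-\big)\succeq0\qquad\text{for all }x\in\Omega.\tag{10}$$

*Regularity is needed only to conclude (U).*

*Proof* *Step 1: $[p,q]$-convexity implies (S) and (U).* Let $F=F_{\lambda,y}$. By Lemma 3.1(b), every $[p,q]$-midpoint for $f$ is also one for $F$. If $x$ is stationary, Lemma 2.2(b) with $g=0$ gives $F(z)\ge F(x)$ for all $z\in D_f$. By (A1) and the continuity of $\phi$ on its domain, this extends to the boundary. Thus (S) holds.

Suppose that $x\ne z$ are minimizers of $F$. If both lie in $\Omega$, let $w$ be a $[p,q]$-midpoint. Otherwise $\phi(0)<\infty$, and so $p>0$. Approximate $x,z$ by points of $D_f$ with converging values of $f$, and let $w$ be a cluster point of their midpoints. In both cases $M_p(x,z)\le w\le M_q(x,z)$ and $f(w)\le f[x,z]$. The strict inequality in Lemma 3.1(b) gives $F(w)<F[x,z]$, a contradiction.

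*Step 2: each of (U) and (S) implies $[p,q]$-convexity.* Fix a box $B$ meeting $D_f$ and $\varepsilon>0$. Let $P$ be any proximal term in (3) formed with the kernel $\psi_{p-\varepsilon,q+\varepsilon}$, and let $G=f+P$ on $B$. By Lemma 4.3, it suffices to show that $G$ has a unique minimizer. We verify the hypotheses of Lemma 4.2.

First apply Lemma 4.1 to $(f,\phi)$ with fixed intervals whose ratios of endpoints are large enough for all pairs in $B$. All pairs in $B\cap D_f$ then have $[r,s]$-midpoints with fixed $r,s$. By (6), this gives the first hypothesis.

Next, by (4) and continuity, there are nondegenerate intervals $I_-$ and $I_+$ on which $e\ge p-\varepsilon$ and $e\le q+\varepsilon$, respectively. By Lemma 4.1, there is $\delta>0$ such that all pairs in $B\cap D_f$ at distance at most $\delta$ have a $[p-\varepsilon,q+\varepsilon]$-midpoint $w$. The kernel of $P$ is regular and has exactly these indices. Hence Lemma 3.1(b) gives $G(w)<G[x,z]$ for $x\ne z$. Together with (6), after enlarging $\gamma<1$ if necessary, this is the second hypothesis.

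*Step 3: the Hessian condition.* Let $x=m-v$ and $z=m+v$ lie in a fixed box. By (5) and Taylor's formula, every $w$ between $M_p(x,z)$ and $M_q(x,z)$ satisfies

$$f(w)-f[x,z]\ge-\tfrac12v^TH(m)v+o(\|v\|^2),\tag{11}$$

uniformly on the box. Equality holds, up to the remainder, for the point $\hat w$ defined by $\hat w_i=M_p(x_i,z_i)$ if $\partial_if(m)>0$ and $\hat w_i=M_q(x_i,z_i)$ otherwise. If $f$ is $[p,q]$-convex, (11) yields (10) on letting $v\to0$.

Conversely, assume (10) on a box $B$, and take $P$ and $G$ as in Step 2. By (7) and (8), each summand of $P$ has a positive second derivative with respect to $\ell_p$ and with respect to $\ell_q$. Hence $P(\hat w)\le P[x,z]-c'\|v\|^2$ on $B$ for some $c'>0$. Since $f(\hat w)\le f[x,z]+o(\|v\|^2)$, we get $G(\hat w)<G[x,z]$ for all sufficiently close distinct $x,z\in B$. Now (6) and Lemmas 4.2 and 4.3 apply. □

The last paragraph used (10) only on $B$. Thus (10) on a box $B$ implies that $f+\iota_B$ is $[p,q]$-convex.

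The theorem answers the question about kernels in [10], when a kernel is judged by the class of problems for which it has property (S).

**Corollary 4.5** *Consider functions satisfying (A1).*

(a) *The class of functions having property (S) for one kernel is contained in that for another if and only if the index interval $[p,q]$ of the first is contained in that of the second.*

(b) *For $t\ln t-t+1$, this class consists of the convex functions.*

(c) *For every kernel (2), this class is contained in that of $\psi_{0,2}$. Among the kernels $\mu(-\ln t+t-1)+\frac\nu2(t-1)^2$, equality holds exactly when $\nu=\mu$.*

*Proof* Let $B$ be a box with nonempty interior. The function $\ell_r(x_1)+\iota_B$ is $[p,q]$-convex if and only if $p\le r$, and $-\ell_r(x_1)+\iota_B$ is $[p,q]$-convex if and only if $r\le q$. Now apply Theorem 4.4 and Lemma 3.2. □

In particular, increasing the quadratic coefficient beyond $\nu=\mu$ makes the class smaller.

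For indicator functions, Theorem 4.4 is an analogue of Bunt's theorem for weighted divergences. The kernel $\psi_{0,1}$ gives the following statement about Poisson likelihoods.

**Corollary 4.6** *Let $C\subseteq\Omega$ be nonempty and closed in $\Omega$. The function $\sum_i\tau_i(y_i\ln x_i-x_i)$ has a unique maximizer on $C$ for all $\tau,y\in\Omega$ if and only if, for all $x,z\in C$, there is $w\in C$ with $\sqrt{x_iz_i}\le w_i\le\frac12(x_i+z_i)$ for every $i$.*

*Proof* Apply Theorem 4.4 to the indicator function of the closure of $C$, with $\lambda_i=\tau_i/y_i$. □

Sufficiency in Theorem 4.4 covers scalar parameters as a special case. We next give the exact condition for scalar parameters and a family of kernels that includes $\psi_{0,2}$.

**Proposition 4.7** *Let $\phi=\psi_{p,q}$ with $p\le0$ and $q\ge2$. Let $f$ satisfy (A1) and be $C^2$ on $\Omega$. Restrict (U) and (S) to $\lambda_1=\dots=\lambda_n$. If $q>2$, each restricted property is still equivalent to (10). If $q=2$, each is equivalent to*

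$$\nabla^2f(x)+(1-p)\operatorname{diag}(\zeta_i(x))+(2-p)\,m(x)I\succeq0\quad\text{for all }x\in\Omega,\qquad m(x)=\max_i\zeta_i(x)^-.\tag{12}$$

*Proof* Let $\lambda>0$ be the common parameter. Put $t_i=x_i/y_i$, $\alpha_i=\lambda t_i^{q-2}$ and $\beta_i=\lambda t_i^{p-2}$. The point $x$ is stationary if and only if $\zeta_i(x)=\beta_i-\alpha_i$ for all $i$.

The function $t^{p-2}-t^{q-2}$ is strictly decreasing. Its range is $\mathbb R$ if $q>2$, and $(-1,\infty)$ if $q=2$. Let $S=(0,\infty)\times\Omega$ in the first case, and $S=\{(\lambda,x):x\in\Omega,\ \lambda>m(x)\}$ in the second. Then $S$ is open and connected. For $(\lambda,x)\in S$, the point $x$ is stationary for exactly one centre $Y(\lambda,x)$, and $Y$ is continuous. Outside $S$ there is no such centre.

At a stationary point, the Hessian of the subproblem is

$$\nabla^2f(x)+\operatorname{diag}\big((q-1)\alpha_i+(1-p)\beta_i\big)=H(x)+(q-p)\operatorname{diag}(\min\{\alpha_i,\beta_i\}).$$

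We have $0<\min\{\alpha_i,\beta_i\}\le\lambda$. For $q=2$, this Hessian is the matrix in (12) with $m(x)$ replaced by $\lambda$. Hence it is positive semidefinite throughout $S$ if and only if the stated condition holds, and it is then positive definite throughout $S$. In particular, restricted (S) implies the stated condition.

Assume that condition. Every stationary point is then a strict local minimizer. Since $\phi(0)=\infty$, the subproblem is coercive in the variables $\ln x_i$. A coercive $C^1$ function on $\mathbb R^n$ with two strict local minimizers has a critical point that is not a strict local minimizer, by Courant's mountain pass theorem [15, Chap. II]. So the stationary point is unique, which gives both restricted properties.

Finally, assume restricted (U), and let $X(\lambda,y)$ be the minimizer. The map $(\lambda,y)\mapsto(\lambda,X(\lambda,y))$ into $S$ is continuous and injective. Its image is open by invariance of domain. The image is also closed in $S$, being defined by $x=X(\lambda,Y(\lambda,x))$. It therefore equals $S$, and this is restricted (S). □

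## 5 Interior proximal-like methods

We now consider the method that a local inner solver implements.

**Local Interior Proximal Method (LIPM)** *Choose $x^0\in D_f$ and scalars $\lambda_k>0$. Let $x^{k+1}$ be any stationary point of $f+\lambda_kd_\phi(\cdot,x^k)$.*

Let $L=\{x:f(x)\le f(x^0)\}$. If $f$ is $[p,q]$-convex, Theorem 4.4 shows that every LIPM step is a step of (1). In particular, $f(x^k)$ is nonincreasing. The method is well defined if $L\subset\Omega$ or $\phi(0)=\infty$, because minimizers of the subproblems then lie in $\Omega$. Note that $L$ need not be convex.

**Theorem 5.1** *Let $\phi$ be a kernel with indices $p,q$. Let $f$ satisfy (A1) and be $[p,q]$-convex, and let $\{x^k\}$ be generated by LIPM.*

(a) *If $L$ is a compact subset of $\Omega$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and, for some constant $C$,*

$$f(x^k)-\min f\le\frac{C}{\sum_{j<k}\min\{1,1/\lambda_j\}}\qquad(k\ge1).$$

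*In particular, $x^k$ converges to a global minimizer whenever $\sum_k1/\lambda_k=\infty$.*

(b) *Suppose that $L$ is bounded and $\phi$ has the form (2). Then $f(x^k)\to\min f$ if $\lambda_k\to0$, and also if $q<2$ and $\{\lambda_k\}$ is bounded.*

*Proof* For $z\in D_f$, let $w^\theta$ be given by Lemma 2.2(a) with $x=x^k$. Since $x^{k+1}$ is a global minimizer of its subproblem,

$$f(x^{k+1})-f(z)\le(1-\theta)(f(x^k)-f(z))+\lambda_kd_\phi(w^\theta,x^k).\tag{13}$$

(a) On a box containing $L$, the distance $d_\phi(x,y)$ is bounded above and below by positive multiples of $\|x-y\|^2$. Let $z$ be a minimizer of $f$ and $\Delta_k=f(x^k)-f(z)$. By (5), $d_\phi(w^\theta,x^k)\le C_1\theta^2$, and we may take $C_1\ge\Delta_0$.

Put $\tau_k=\min\{1,1/\lambda_k\}$. If $\Delta_k>0$, choose a dyadic $\theta$ between $\tau_k\Delta_k/(4C_1)$ and $\tau_k\Delta_k/(2C_1)$. Then (13) gives $\Delta_{k+1}\le\Delta_k-\tau_k\Delta_k^2/(8C_1)$. So $1/\Delta_k$ increases by at least $\tau_k/(8C_1)$ at each step, and the rate follows.

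To bound the length, write $s^k=x^{k+1}-x^k$. For $m>k$ we have $f(x^m)\le f(x^{k+1})$, so minimality gives $d_\phi(x^m,x^k)\ge d_\phi(x^{k+1},x^k)$. Thus $\|x^m-x^k\|\ge c'\|s^k\|$ for all $m>k$, with $c'>0$ fixed. Compactness now forces $s^k\to0$.

Let $v^k=\nabla_1d_\phi(x^{k+1},x^k)/\phi''(1)$, where $\nabla_1$ is the gradient in the first argument. Then $v^k=s^k+o(\|s^k\|)$ uniformly on $L$, and $-\lambda_k\phi''(1)v^k\in\hat\partial f(x^{k+1})$. Lemma 2.2(b) gives

$$\langle v^k,x^m-x^{k+1}\rangle\ge-C_2\|v^k\|\,\|x^m-x^{k+1}\|^2\qquad(m>k).$$

Let $c$ be the constant of Proposition 2.3 in dimension $n+1$, and put $\eta=1/(16c^2)$. There is $\rho>0$ such that

$$\langle s^k,x^m-x^{k+1}\rangle\ge-\eta\|s^k\|\,\|x^m-x^{k+1}\|$$

whenever $m>k$, $\|s^k\|\le\rho$ and $\|x^m-x^{k+1}\|\le\rho$. Under these conditions it follows that

$$\|x^m-x^{k+1}\|\le\|x^m-x^k\|+\eta\|s^k\|,\tag{14}$$

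$$\|x^m-x^{k+1}\|^2\le\|x^m-x^k\|^2+2\eta\|s^k\|\,\|x^m-x^{k+1}\|.\tag{15}$$

Suppose that $S_k=\sum_{j<k}\|s^j\|$ tends to infinity. Split a tail of the sequence into consecutive blocks $x^i,\dots,x^j$ whose lengths $\Lambda=S_j-S_i$ lie in $[\rho/4,\rho/2]$. For $i\le k<m\le j$,

$$(S_m-S_k)^2-(S_m-S_{k+1})^2\ge2\|s^k\|\,\|x^m-x^{k+1}\|.$$

By (15), the points $(x^k,\sqrt\eta\,S_k)\in\mathbb R^{n+1}$ of each block form a self-contracted sequence. Proposition 2.3 gives

$$\Lambda\le c\big(\operatorname{diam}\{x^i,\dots,x^j\}+\sqrt\eta\,\Lambda\big).\tag{16}$$

By compactness, some block has its starting point $x^i$ within $\eta\rho/4\le\eta\Lambda$ of the starting point $x^m$ of a later block. The whole earlier block lies within $\rho$ of $x^m$, so (14) applies along it. Summing (14) shows that the block lies within $2\eta\Lambda$ of $x^m$. Then (16) yields $\Lambda\le c(4\eta+\sqrt\eta)\Lambda\le\Lambda/2$, a contradiction. Hence the length is finite and $x^k$ converges. The last assertion follows from the rate and lower semicontinuity.

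(b) By (2), $\phi(t)\le C(t-1)^2$ for $t\ge\frac12$. Since the iterates are bounded, it follows that $d_\phi(z,x^k)$ is bounded for each $z\in D_f$. If $\lambda_k\to0$, then (13) with $\theta=1$ gives $\lim f(x^k)\le f(z)$.

Now let $q<2$. Since $p\ge0$ and $q\ge1$,

$$(1-C\theta)x_i^k\le x_i^k(z_i/x_i^k)^\theta\le w_i^\theta\le x_i^k+\theta^{1/q}z_i,$$

with $C$ depending only on $L$ and $z$. Thus $d_\phi(w^\theta,x^k)=O(\theta^{2/q})$ for small $\theta$, uniformly in $k$. Letting $k\to\infty$ in (13) gives $\lim f(x^k)-f(z)\le O(\theta^{2/q-1})$. Now let $\theta\to0$.

In both cases $z\in D_f$ is arbitrary, and (A1) completes the proof. □

## 6 Quasi-convex test problems

The quasi-convex functions tested in [10] are increasing transforms of convex functions. For these, the Hessian condition shows how to choose the kernel.

**Proposition 6.1** *Let $f=h\circ u$ satisfy (A1), where $u$ is convex and $C^2$ on $\Omega$, and $h$ is $C^2$ with $h'>0$. Put $\beta=-h''/h'$ and let $\kappa>0$.*

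(a) *If $\beta(u(x))\sum_ix_i|\partial_iu(x)|\le\kappa$ on a box $B$, then $f+\iota_B$ is $[1-\kappa,1+\kappa]$-convex.*

(b) *Let $u(x)=\frac12x^TQx$ with $Q\succeq0$. Suppose that, for some $\chi>0$,*

$$\sum_ix_i|(Qx)_i|\le\chi\,x^TQx\quad\text{on }\Omega.\tag{17}$$

*If $2t\beta(t)\le1+\kappa/\chi$ for all $t\ge0$, then $f$ is $[1-\kappa,1+\kappa]$-convex.*

*In either case the kernel $\psi_{1-\kappa,1+\kappa}$ gives (U) and (S) for the function concerned.*

*Proof* Let $g=\nabla u(x)$. For $p=1-\kappa$ and $q=1+\kappa$,

$$\frac{v^TH(x)v}{h'(u(x))}=v^T\nabla^2u(x)v-\beta(u(x))\langle g,v\rangle^2+\kappa\sum_i\frac{|g_i|v_i^2}{x_i}.$$

The Cauchy–Schwarz inequality gives $\langle g,v\rangle^2\le\big(\sum_ix_i|g_i|\big)\big(\sum_i|g_i|v_i^2/x_i\big)$, which proves (a).

In (b), if $u(x)=0$, then $g=0$ and there is nothing to prove. Otherwise we also have $\langle g,v\rangle^2\le2u(x)\,v^TQv$. By (17), the first and third terms together are at least $(1+\kappa/\chi)\langle g,v\rangle^2/(2u(x))$. This gives (10). □

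Condition (17) holds with $\chi=1$ if $Q$ has non-negative entries, and with $\chi=\sqrt{\operatorname{cond}Q}$ if $Q\succ0$. The four experiments of [10] use $u=\frac12x^TQx$, and they behave as follows.

**Experiment A**, $h(t)=-1/(1+t)$. Here $2t\beta<4$. Under (17), $\kappa=3\chi$ suffices.

**Experiment B**, $h(t)=\ln(1+t)$. Here $2t\beta<2$. Under (17), $\kappa=\chi$ suffices. In particular, $\psi_{0,2}$ works for all $Q\succeq0$ with non-negative entries.

The regularized kernel used in the computations of [10] has $\mu=1$ and $\nu=2$, so $p=1-2\sqrt2/3>0$. It fails already for $\ln(1+x^2/2)$ in one variable, where $H(x)\sim-2p/x^2$ as $x\to\infty$. Also, (17) cannot simply be dropped. For $\ln(1+\frac12(x_1-x_2)^2)$, condition (10) fails for every kernel at $x=(T+2,T)$ with $T$ large.

**Experiment C**, $h(t)=\arctan t+t+2$. Here $2t\beta=4t^2/((1+t^2)(2+t^2))<1$. The preceding computation with $\kappa=0$ shows that $f$ is in fact convex, so every regular kernel works.

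**Experiment D**, $h(t)=t-\cos t$. If $Q\ne0$, there is $x\in\Omega$ with $u(x)=3\pi/2$. This point is stationary for every subproblem centred at $x$, and it is not a minimizer when the parameter is small. No kernel works, even with scalar parameters. This is the one experiment in which the starting point had to be changed in [10].

These problems have a solution at the origin, so Theorem 5.1(a) does not apply, but a direct argument is available. Suppose that $Q\succ0$, that $h'>0$, that (S) holds, and that $\{\lambda_k\}$ is bounded. Comparison with $(1-\theta)x^k$ gives

$$f(x^{k+1})\le f((1-\theta)x^k)+\lambda_k\phi(1-\theta)\|x^k\|^2\le f(x^k)-(c'\theta-C\theta^2)\|x^k\|^2$$

for small $\theta$. On $L$, the gap $f(x)-f(0)$ is comparable to $\|x\|^2$. Hence LIPM converges linearly to the origin in Experiments A–C with the kernels above.

## 7 Conclusions

An entropy-like proximal term can remove all spurious solutions from the subproblems of a nonconvex problem, for arbitrarily small parameters. Under (A1), and with coordinatewise parameters, it does so exactly for the $[p,q]$-convex functions, where $p$ and $q$ are read off from the kernel. Among the kernels (2), the logarithmic-quadratic kernel with $\nu=\mu$ attains the largest such class. This is a comparison of guarantees, not of running times.

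Two questions are left open. With a single scalar parameter, we have proved necessity in general dimension only in the setting of Proposition 4.7. For general $[p,q]$-convex functions whose level sets touch the boundary, we have proved convergence only of the objective values, and only under the conditions of Theorem 5.1(b).
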